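# A short proof for the dual shortest path reoptimization algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a shortest path tree is known in a strongly connected directed graph with $n$ nodes, $m$ arcs and no negative cycle, and that the origin is then changed. Nguyen, Pallottino and Scutellà gave an algorithm which builds the new tree in $O(mn)$ time by transferring subtrees of the old one, possibly several at once and out of Dijkstra's order. They justified the transfers through a sequence of graph reductions.

We prove the same theorem, for the same algorithm, without any reduction. The transfer rule follows from one inequality, applied to the last arc of a shortest path that lies outside the old tree.

## 1 Reoptimization after a change of origin

Transportation models often call for shortest path trees from many origins in one network, and it is natural to reuse each tree in computing the next. Early methods of this kind are due to Gallo (1980), Florian, Nguyen and Pallottino (1981), and Gallo and Pallottino (1982). The last two settle the nodes in the order of Dijkstra's algorithm (1959), run on the reduced costs of the old tree.

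Nguyen, Pallottino and Scutellà (1999), hereafter NPS, showed how to depart from this order. They introduced *hangable* subtrees and proved that the new distances in such a subtree can be assigned at once (their Theorem 1). They deduced that repeatedly transferring all hangable subtrees solves the problem in $O(mn)$ time (their Theorem 2). Theirs is the only earlier proof of these results known to us.

We give a direct proof, built from two familiar ideas. The first is to bound the length of a path by the smallest tentative label plus the length of an entering arc. This is the idea of the IN criterion of Crauser, Mehlhorn, Meyer and Sanders (1998) and of the caliber lemma of Goldberg (2001); see also [Garg, 2018] and [Kainer and Träff, 2019]. The second is to describe a path by its arcs outside a shortest path tree, as is done in ranking paths [Hoffman and Pavley, 1959; Eppstein, 1998]. Our contribution is to observe that the first idea, applied to the last of these arcs, yields the whole hanging rule.

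Section 2 fixes the notation and recalls the earlier arguments. Section 3 proves both theorems and relies on none of the cited results.

## 2 The reoptimization problem

### 2.1 The old tree and its reduced costs

Throughout, $G=(N,A)$ is a strongly connected directed graph with $n$ nodes, $m$ arcs, real arc costs $c_{uv}$ and no cycle of negative cost. We are given a shortest path tree $T$ rooted at $r$, and we want one rooted at $s\neq r$. Strong connectivity gives $m\ge n$.

The words *ancestor* and *descendant* always refer to $T$, and every node counts as its own ancestor and descendant. Two nodes are *comparable* if one is an ancestor of the other.

Let $\pi_i$ be the cost of the path of $T$ from $r$ to $i$, and put $\bar c_{uv}=c_{uv}+\pi_u-\pi_v$. Since $T$ is a shortest path tree,

$$\bar c_{uv}\ge 0 \ \text{ on every arc}, \qquad \bar c_{uv}=0 \ \text{ on every arc of } T.$$

These reduced costs stay fixed, and the *length* of a path is their sum along it. For a path from $s$ to $i$, length and cost differ by the constant $\pi_s-\pi_i$, so both give the same shortest paths. We write $d_i$ for the minimum length of a path from $s$ to $i$. The minimum cost is then $d_i+\pi_i-\pi_s$.

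### 2.2 Partial solutions

A *state* is a directed tree $T_s$ in $G$, rooted at $s$, with node set $N_s$. For $u\in N_s$, let $\ell_u$ be the length of the path of $T_s$ from $s$ to $u$. The nodes of $N_r=N\setminus N_s$ are *external*, and the arcs from $N_s$ to $N_r$ are *border arcs*. The state is *valid* if

- **(a)** every ancestor of an external node is external;
- **(b)** $\ell_u=d_u$ for every $u\in N_s$.

By (a), the external nodes, if any, span a subtree $T_r$ of $T$ rooted at $r$. For an external node $j$, let $T(j)$ be the subtree of $T_r$ formed by the external descendants of $j$.

For each external node $v$ define, with $\min\emptyset=\infty$,

$$\delta_v=\min\{\ell_u+\bar c_{uv} : (u,v)\in A,\ u\in N_s\},$$

$$\alpha_v=\min\{\bar c_{uv} : (u,v)\in A \text{ is not in } T,\ u\in N_r\},$$

and let $\Delta=\min\{\delta_v : v\in N_r\}$. These are the quantities used by NPS, whose current potential is $\pi_u+\ell_u$ on $N_s$ and $\pi_v$ on $N_r$.

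### 2.3 Earlier arguments

The classical algorithms transfer $T(j)$ when $\delta_j=\Delta$. The IN criterion, in the form (6) of [Kainer and Träff, 2019], settles a node $j$ when $\delta_j\le\Delta+\bar c_{uj}$ for all arcs $(u,j)$ with $u$ external. At a node $j\ne r$ this again amounts to $\delta_j=\Delta$, because the arc of $T$ entering $j$ has length zero. Garg (2018, Lemmas 6 and 7), working with positive lengths, goes further by propagating lower bounds one arc at a time. Our lower bound can be read as such a propagation along a whole path of $T$.

NPS instead prune the graph. From upper and lower bounds on path lengths (their Property 2), they derive three deletion rules: for border arcs, for non-tree arcs between external nodes, and for tree arcs (their Properties 3, 4 and 5). They then delete arcs, first at the root of a hangable subtree and then at its other nodes, until a single arc enters the subtree.

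The proof below needs no deletion rule and treats all nodes of the subtree alike. Since the graph and the lengths never change, there is also no dual feasibility to maintain between transfers.

## 3 A direct proof

### 3.1 Hangable subtrees

**Definition 1:** An external node $j$, and its subtree $T(j)$, are *hangable* if

$$\delta_j\le\min\{\delta_v,\ \Delta+\alpha_v\}\quad\text{for every external node } v \text{ comparable with } j. \tag{1}$$

This is exactly the test of NPS. They write $\delta_j^*,\alpha_j^*$ for the minima of $\delta,\alpha$ over the ancestors of $j$, and $\bar\delta_j,\bar\alpha_j$ for the minima over $T(j)$. They require $\delta_j=\delta_j^*$ and, in their condition (11), $\delta_j\le\min\{\bar\delta_j,\ \alpha_j^*+\Delta,\ \bar\alpha_j+\Delta\}$. Writing out the four minima gives (1).

**Theorem 1:** In a valid state, if $j$ is hangable, then $d_i=\delta_j$ for every node $i$ of $T(j)$. In other words, the optimum potential $\pi_i+d_i$ of $i$ is $\pi_i+\delta_j$.

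**Proof:** We start with Dijkstra's observation that $d_u\ge\Delta$ for every external node $u$. Indeed, a shortest path from $s$ to $u$ contains a border arc $(x,y)$, and by (b) we get $d_u\ge d_x+\bar c_{xy}\ge\delta_y\ge\Delta$.

Now take a shortest path from $s$ to $i$. By (a), $s$ is not an ancestor of $i$, so the path has an arc outside $T$. Let $(u,v)$ be the last one. The rest of the path runs down $T$, so it has length zero and $v$ is an ancestor of $i$. Thus $v$ is external, and it is comparable with $j$ because both are ancestors of $i$. Hence

$$d_i\;=\;d_u+\bar c_{uv}\;\ge\;\min\{\delta_v,\ \Delta+\alpha_v\}\;\ge\;\delta_j. \tag{2}$$

The first inequality holds because $d_u+\bar c_{uv}$ is at least $\delta_v$ if $u\in N_s$, and at least $\Delta+\alpha_v$ if $u\in N_r$. The second is (1).

In particular $\delta_j$ is finite, so some border arc attains it. Following $T_s$ to that arc, crossing it, and running down $T(j)$ gives a path of length $\delta_j$ from $s$ to $i$. So $d_i=\delta_j$. $\diamondsuit$

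### 3.2 The algorithm

The algorithm of NPS starts with $T_s$ equal to the subtree of $T$ on all descendants of $s$, so that $\ell=0$ on $N_s$. It repeats the following steps while external nodes remain.

**Iteration**

1. Compute $\delta_v$ and $\alpha_v$ for every external node $v$, recording a border arc that attains each finite $\delta_v$. Compute $\Delta$.
2. List the hangable nodes.
3. Go through the list in any order, keeping the values of step 1. For each listed node $j$ that is still external, attach what remains of $T(j)$ to $T_s$ by the recorded arc, and set $\ell_i=\delta_j$ on the transferred nodes.

When $\delta_r=\Delta$, NPS transfer all of $T_r$ and stop. This corresponds to taking $r$ first in step 3.

**Theorem 2:** (Correctness and running time) Let $G$ be strongly connected and without negative cycles. Given a shortest path tree rooted at $r$, the algorithm finds one rooted at $s$ in $O(mn)$ time.

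**Proof:** The initial state is valid, since $N_s$ is closed under taking descendants and paths of length zero are shortest.

Suppose that an iteration starts in a valid state. Each transfer removes from $N_r$ a node $j$ together with all its remaining descendants, so (a) is preserved. These nodes form a tree rooted at $j$, attached by a single arc, so $T_s$ remains a tree. Each transferred node $i$ receives a path of length $\delta_j$. This equals $d_i$ by Theorem 1, applied to the state at the start of the iteration, so (b) is preserved.

A node with $\delta_j=\Delta$ satisfies (1), because all $\alpha_v\ge0$. Every iteration therefore transfers at least one node. After at most $n-1$ iterations $T_s$ spans $G$, and by (b) it is a shortest path tree.

Step 1 takes $O(m)$ time, by one scan of the arcs. For step 2, one pass down $T_r$ gives the least value of $\min\{\delta_v,\Delta+\alpha_v\}$ over the ancestors of each node, and one pass up gives the least value over its external descendants. Steps 2 and 3 thus take $O(n)$ time. The total over all iterations is $O(mn)$. $\diamondsuit$

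The same proof covers the faster variant of NPS in which the values $\alpha_v$ are not always recomputed.

**Corollary 1:** Under the same assumptions, the algorithm stays correct if each $\alpha_v$ is replaced by a nonnegative lower bound. If the $\alpha_v$ are computed in only $k$ iterations, including the first, and reused in the others, it can be run in $O(n^2+km)$ time.

**Proof:** Inequality (2) uses only $\alpha_v\le\bar c_{uv}$, and termination uses only $\alpha_v\ge0$. An old value of $\alpha_v$ is a nonnegative lower bound on the current one, because $N_r$ only shrinks.

The values $\delta_v$ and their arcs can be updated at the end of each iteration by scanning the arcs that leave the nodes just transferred. This costs $O(m)$ overall. Computing the $\alpha_v$ costs $O(km)$, and the remaining work is $O(n)$ per iteration. $\diamondsuit$

In particular, taking $k=1$ or $k=\lceil n^2/m\rceil$ recovers the $O(n^2)$ bound of NPS.

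## 4 References

Crauser, A., Mehlhorn, K., Meyer, U. and Sanders, P. (1998). "A parallelization of Dijkstra's shortest path algorithm". In *Mathematical Foundations of Computer Science 1998*, Lecture Notes in Computer Science 1450, Springer, 722–731.

Dijkstra, E. W. (1959). "A note on two problems in connexion with graphs", *Numerische Mathematik*, 1, 269–271.

Eppstein, D. (1998). "Finding the $k$ shortest paths", *SIAM Journal on Computing*, 28, 652–673.

Florian, M., Nguyen, S. and Pallottino, S. (1981). "A dual simplex algorithm for finding all shortest paths", *Networks*, 11, 367–378.

Gallo, G. (1980). "Reoptimization procedures in shortest path problems", *Rivista di Matematica per le Scienze Economiche e Sociali*, 3, 3–13.

Gallo, G. and Pallottino, S. (1982). "A new algorithm to find the shortest paths between all pairs of nodes", *Discrete Applied Mathematics*, 4, 23–35.

Garg, V. K. (2018). "Removing sequential bottleneck of Dijkstra's algorithm for the shortest path problem", arXiv:1812.10499.

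Goldberg, A. V. (2001). "A simple shortest path algorithm with linear average time". In *Algorithms – ESA 2001*, Lecture Notes in Computer Science 2161, Springer, 230–241.

Hoffman, W. and Pavley, R. (1959). "A method for the solution of the $N$th best path problem", *Journal of the ACM*, 6, 506–514.

Kainer, M. and Träff, J. L. (2019). "More parallelism in Dijkstra's single-source shortest path algorithm", arXiv:1903.12085.

Nguyen, S., Pallottino, S. and Scutellà, M. G. (1999). *A new dual algorithm for shortest path reoptimization.* Technical Report TR-99-14, Dipartimento di Informatica, Università di Pisa.
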